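\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{Assum}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dsum}{\sideset{}{'}\sum}

\title{The communication cost of spiked eigenvalues\\ below the local phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that $p^{\kappa}$ machines each hold $n\asymp p$ observations from a $p$-dimensional spiked population whose non-spiked eigenvalues are unknown. Existing distributed estimators that transmit a few numbers per machine need the spike to be visible on every machine. We determine how much communication is needed for a spike that is visible on none. With $p^{\beta}$ bits in total, $\beta<1$, the minimax error is $p^{-r+o(1)}$, where $r=\min(\kappa,\beta)(1-\omega)/2-\omega$ and $\omega$ is a harmonic measure determined by the spike, the bulk and the local aspect ratio. When $r<0$, no test beats guessing. The rate is attained adaptively, in one round and under four moments. The lower bound holds for arbitrary interactive protocols and remains valid up to $p/\mathrm{polylog}(p)$ bits, whereas $p\,\mathrm{polylog}(p)$ bits recover every spike. Consequently, with enough machines, detection costs $p^{\min\{1,\,2\omega/(1-\omega)\}+o(1)}$ bits. For an asymptotically white bulk bounded above by one, this gives a new threshold, at one third of the local critical spike strength.
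\end{abstract}

\section{Introduction}

Let $S_n$ be the sample covariance matrix of $n$ observations with $p\times p$ covariance matrix $\Sigma$, and let $p/n\to y$. In the spiked population model of \cite{Joh}, all but finitely many eigenvalues of $\Sigma$ equal one. A spike $\alpha$ produces an isolated eigenvalue of $S_n$ exactly when $|\alpha-1|>\sqrt y$ \cite{BBP,BS}. The corresponding phase transition for a general bulk was found in \cite{BY}, and spikes above it can be estimated from the isolated sample eigenvalues \cite{BD}.

When the sample is divided among $m$ machines, each machine faces the transition at its own aspect ratio. Yan and Hu \cite{YH} estimate a spike by a weighted average of local estimates, with one communication step and $O(m)$ transmitted numbers. They point out the price: spikes below the local transition are lost, although the pooled sample would reveal all of them as $m\to\infty$. The online method of \cite{YHZL} has the same restriction, and one-round eigenspace averaging \cite{FWWZ} also fails there \cite{LZZ}. The iterative methods of \cite{GSS,LZZ} approximate the pooled solution, but exchange $p$-dimensional vectors. Order $p$ bits are unavoidable for an eigenvector. An eigenvalue, however, is one number. How many bits does it cost?

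If the bulk is known exactly, a subcritical spike shifts linear spectral statistics by a constant \cite{OMH,Dob}, and averaging over machines will expose it. For instance, it shifts $\tr S_n$. But moving every bulk eigenvalue by $O(1/p)$ produces the same shift. We therefore assume only that the bulk lies in a given interval $K$. A spike is then an eigenvalue outside $K$.

This paper answers the question in that setting, for every limiting bulk and for both large and small spikes. The answer depends on one number $\omega(\alpha)\in[0,1)$. It is the probability that planar Brownian motion started at $\alpha$ reaches $K$ before leaving a domain whose real points outside $K$ are the locally subcritical spike positions. We prove three things.
\begin{enumerate}
\item[(a)] With $B$ bits, a one-round estimator has error $p^{\omega+o(1)}\min(m,B)^{-(1-\omega)/2}$ whenever this is polynomially small.
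\item[(b)] If $B\le p/\mathrm{polylog}(p)$, no protocol does better for a subcritical spike, whatever the number of rounds and however the bits are divided among the machines. When the expression in (a) is polynomially large, detection is impossible.
\item[(c)] With $p\,\mathrm{polylog}(p)$ bits, all spikes can be counted and estimated consistently.
\end{enumerate}
Hence, given enough machines, a spiked eigenvalue is polynomially cheaper than its eigenvector if and only if $\omega<1/3$. In Example~\ref{ex} this condition reads $\alpha>1+\sqrt y/3$.

The main difficulty is (b). The machines share their eigenvectors, and their data contain far more information than the local spectra do. Earlier communication lower bounds such as \cite{BGMNW,DH} concern a planted vector, and those of \cite{SER} concern matrix--vector queries. Here we must compare full-rank spectra that no rotation-invariant local statistic separates beyond a given polynomial accuracy, and show that interaction does not improve this accuracy. We prove that a protocol with a sublinear budget is nearly uncorrelated with the cycle statistics that pass through more than one machine. It follows that its sensitivity to a population eigenvalue is, up to a negligible error, a holomorphic function of that eigenvalue.

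Several ingredients come from earlier work. Unbiased cycle estimators of $\tr\Sigma^k$ are the basis of the method of Kong and Valiant \cite{KV}. Higher derivatives of the likelihood enter information bounds in \cite{Bha}. Domains of our shape occur in free convolution \cite{Bia}, and complex interpolation is used for minimax problems in \cite{PW}. Martingales and level-$k$ inequalities are combined to study protocols in \cite{GSTW}. Our Lemma~\ref{lem:op} adapts the counting of non-backtracking walks in \cite{FS}.

Section~\ref{sec:setup} gives the model and the exponent. Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:err} contains the lower bound and the communication cost. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

Machine $\ell\in\{1,\dots,m\}$ observes $x^{(\ell)}_j=V\xi^{(\ell)}_j\in\mathbb R^p$ for $j=1,\dots,n$. Here $V$ is a deterministic $p\times p$ matrix, and $\Sigma=VV^\top$ has eigenvalues $\sigma=(\sigma_1,\dots,\sigma_p)$. Fix $0<t_-<t_+<L$ and put $K=[t_-,t_+]$. All limits are taken as $p\to\infty$.

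\begin{definition}
In a \emph{$B$-bit protocol}, the machines write at most $B$ bits in total on a common blackboard. The bits already written determine who writes next. Each bit is a function of the writer's data and the blackboard, and the output is a function of the final blackboard. Shared and private randomness are allowed.
\end{definition}

\begin{Assum}\label{a1}
$p/n\to y$, $\log m/\log p\to\kappa$ and $\log B/\log p\to\beta$, where $y,\kappa,\beta\in(0,\infty)$.
\end{Assum}
\begin{Assum}\label{a2}
All entries of the vectors $\xi^{(\ell)}_j$ are real and independent, with mean $0$, variance $1$ and fourth moment at most a constant $\gamma$. They are identically distributed within each machine.
\end{Assum}
\begin{Assum}\label{a3}
For a fixed $M\ge0$, the matrix $\Sigma$ has $M$ eigenvalues $\alpha_{p,j}\to\alpha_j$, where $\alpha_1,\dots,\alpha_M$ are distinct points of $(0,L)\setminus K$. The other eigenvalues lie in $K$, and their empirical distribution converges weakly to $H$.
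\end{Assum}

The statistician knows $K$ and $L$, but not $H$ or $M$. Define, for $u\in\mathbb C$,
\[
\Lambda(u)=y\int\frac{t^2}{|u-t|^2}\,dH(t)\in(0,\infty],\qquad \Omega=\{u:\Lambda(u)>1\}.
\]
The condition of \cite{BY} for a spike to separate on one machine is $\Lambda(\alpha)<1$. Thus the spikes in $\Omega$ are those strictly below the local transition.

The set $\Omega$ is bounded, and it is open by Fatou's lemma. With each point it contains the vertical segment to the conjugate point. So each component is simply connected, symmetric about the real axis, and has only two real boundary points.

\begin{definition}
For $\alpha\in(0,L)\setminus K$, let $\omega(\alpha)$ be the probability that planar Brownian motion started at $\alpha$ hits $K$ before leaving $\Omega$. Put
\[
r(\alpha)=\min(\kappa,\beta)\,\frac{1-\omega(\alpha)}2-\omega(\alpha),\qquad
\kappa^*(\alpha)=\frac{2\omega(\alpha)}{1-\omega(\alpha)} .
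\]
\end{definition}

We have $\omega(\alpha)=0$ for $\alpha\notin\Omega$. If $\alpha\in\Omega$, then the closed segment from $\alpha$ to the nearer endpoint of $K$ lies in $\Omega$, and so $0<\omega(\alpha)<1$. Note that $r(\alpha)>0$ exactly when $\min(\kappa,\beta)>\kappa^*(\alpha)$.

\begin{rem}
Unequal sample sizes with $\max_\ell|p/n_\ell-y|\to0$ change nothing. Apply the upper bounds with $\min_\ell n_\ell$ and the lower bound with $\max_\ell n_\ell$.
\end{rem}

\section{Averaged moment estimator}\label{sec:est}

Write $\lambda=\log p$, $d=\lceil\lambda^2\rceil$ and $(n)_k=n(n-1)\cdots(n-k+1)$. A primed sum runs over pairwise distinct indices. On machine $\ell$, the statistic
\[
U^{(\ell)}_k=\frac1{(n)_k}\dsum_{j_1,\dots,j_k}\tr\prod_{v=1}^k x^{(\ell)}_{j_v}x^{(\ell)\top}_{j_v}
\]
is unbiased for $\tr\Sigma^k$. For $\tau\in[0,L]^p$, let
\[
E_0(\tau)=[0,L]\cup\Big\{u\notin[0,L]:\sum_i\frac{\tau_i^2}{|u-\tau_i|^2}>n\Big\},
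\]
and let $E(\tau)$ be its closed $4/\lambda$-neighbourhood in $\mathbb C$.

\begin{algo}\label{alg}
Put $m_0=\min(m,\lfloor B/\lambda^6\rfloor)$ and $\varepsilon_p=\lambda^5/\sqrt{m_0}$.
\begin{enumerate}
\item Each of the first $m_0$ machines sends $U^{(\ell)}_1,\dots,U^{(\ell)}_d$, clipped at $\pm e^{\lambda^3}$ and rounded to a multiple of $e^{-\lambda^3}$.
\item The server forms the averages $\bar U_k$ and sets $\bar U_0=p$. For $f(u)=\sum_{k\le d}f_ku^k$, let $\bar U(f)=\sum_kf_k\bar U_k$.
\item Call $\tau\in[0,L]^p$ \emph{feasible} if its coordinates outside $K$ are at least $1/\lambda$ apart and
\[
\Big|\bar U(f)-\sum_if(\tau_i)\Big|\le\varepsilon_p\max_{E(\tau)}|f|
\]
for all complex polynomials $f$ of degree at most $d$.
\item Choose a feasible $\hat\tau$ with the fewest coordinates outside $K$, and output these coordinates $\hat\alpha_1,\dots,\hat\alpha_{\hat M}$. If nothing is feasible, set $\hat M=0$.
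\end{enumerate}
\end{algo}

Each participating machine speaks once and sends $O(\lambda^5)$ bits. So this is a $B$-bit protocol for large $p$.

\begin{theorem}[Rate of convergence]\label{th:upper}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\epsilon>0$. With probability tending to one, $\hat M\le M$ and
\[
\min_i|\hat\alpha_i-\alpha_{p,j}|\le p^{-r(\alpha_j)+\epsilon}\qquad\text{for every $j$ with } r(\alpha_j)>0 .
\]
In particular, $\Prob(\hat M=M)\to1$ if all $r(\alpha_j)$ are positive.
\end{theorem}

The estimator makes no use of the common eigenvectors. We show next that no protocol can improve the exponent by using them, until its budget is nearly $p$.

\section{Statistical error analysis}\label{sec:err}

In this section the data are Gaussian. The lower bound then also applies to the larger class in Assumption~\ref{a2}. It allows the protocol to know $H$.

\begin{theorem}[Optimality among interactive protocols]\label{th:lower}
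There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{a1} hold with $B\le p/\lambda^{C_0}$. Fix $H$ and $\alpha_1,\dots,\alpha_M$ as in Assumption~\ref{a3}, with $\alpha_1\in\Omega$, and write $r=r(\alpha_1)$.
\begin{enumerate}
\item[(i)] Let $r\ge0$ and $\epsilon>0$. For every sequence of $B$-bit estimators $\hat\alpha$, there are covariance matrices satisfying Assumption~\ref{a3} for which
\[
\liminf\Prob\big(|\hat\alpha-\alpha_{p,1}|\ge p^{-r-\epsilon}\big)\ge1/2 .
\]
\item[(ii)] Let $r<0$. For every sequence of $B$-bit tests, there are two sequences of covariance matrices for which the two error probabilities sum to at least $1-o(1)$. Both sequences satisfy Assumption~\ref{a3} with the given $H$. One has spikes $\alpha_1,\dots,\alpha_M$, and the other has only $\alpha_2,\dots,\alpha_M$.
\end{enumerate}
\end{theorem}

The restriction on $B$ is sharp up to logarithms.

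\begin{theorem}[Nearly linear communication]\label{th:linear}
Let Assumptions \ref{a1} and \ref{a3} hold with $B\ge p\lambda^7$. There is a $B$-bit protocol, not depending on $H$ or $M$, that estimates $M$ and all the spikes consistently.
\end{theorem}

Fix $H$ and $\alpha$, and consider testing $M=0$ against $M=1$, $\alpha_1=\alpha$. Let $\beta^*$ be the infimum of the $\beta>0$ for which some $p^\beta$-bit tests have error tending to zero along every such sequence of covariance matrices.

\begin{theorem}[Communication cost of a spike]\label{th:cost}
With $\kappa^*=\kappa^*(\alpha)$,
\[
\beta^*=\begin{cases}\kappa^*,&\text{if }\kappa^*<\min(\kappa,1),\\ 1,&\text{if }\kappa^*>\kappa\text{ or }\kappa^*\ge1.\end{cases}
\]
\end{theorem}

\begin{example}\label{ex}
Let $y<1$, $H=\delta_1$ and $K=[t_-,1]$ with $t_-\le1-\sqrt y$. The question is whether some population eigenvalue exceeds the noise level. Now $\Omega$ is the disc $|u-1|<\sqrt y$, and $K$ slits it along a radius. Put $\alpha=1+\vartheta\sqrt y$ with $0<\vartheta<1$. A square root maps the slit disc onto a half-disc, and we obtain
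\[
\omega=1-\frac4\pi\arctan\sqrt\vartheta,\qquad \kappa^*=\frac{\pi}{2\arctan\sqrt\vartheta}-2 .
\]
For $\kappa\ge1$ this gives the following exponents.
\[
\begin{array}{c|ccccc}
\vartheta&0.9&0.75&0.5&0.4&\le1/3\\\hline
\beta^*&0.07&0.20&0.55&0.79&1
\end{array}
\]
For general $\kappa$ and $\beta<1$, the detection threshold is
\[
\alpha=1+\sqrt y\,\tan^2\frac{\pi}{4+2\min(\kappa,\beta)} .
\]
In the least favourable populations, all but $O(p/\log p)$ eigenvalues can be taken equal to one. By reflection, the same exponents hold for a small spike $1-\vartheta\sqrt y$ when $K=[1,t_+]$ and $t_+\ge1+\sqrt y$.
\end{example}

Theorem~\ref{th:lower} rests on two propositions. For $c\in\mathbb C^p$ put
\[
\|c\|_*=\max\big(\sqrt n\,\|c\|_2,\ n\|c\|_\infty/\lambda\big).
\]
Let $z_1,\dots,z_p\in\mathbb R^{mn}$ be independent standard Gaussian vectors, and let $\Delta_i=z_iz_i^\top-I_{mn}$. Machine $\ell$ holds the $\ell$th block $z_i^\ell\in\mathbb R^n$ of every $z_i$. Thus the $z_i$ are the rows of the whitened pooled data matrix.

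\begin{proposition}[Protocols and cycles]\label{pr:cycle}
Let $p/n\to y$, $m\le B\le p/\lambda^{C_0}$ and $1\le k\le\lambda^3$. For large $p$, the output $F\in[0,1]$ of any $B$-bit protocol satisfies, for all $c_1,\dots,c_k\in\mathbb C^p$,
\[
\Big|\E\Big[F\dsum_{i_1,\dots,i_k}c_1(i_1)\cdots c_k(i_k)\tr(\Delta_{i_1}\cdots\Delta_{i_k})\Big]\Big|\le C\sqrt{km}\,\prod_{v=1}^k\|c_v\|_* .
\]
\end{proposition}

For unrestricted $F$, the Cauchy--Schwarz inequality gives $m^{k/2}$ in place of $m^{1/2}$. Given a protocol with output $F\in[0,1]$, average over a Haar orthogonal matrix $O$ and set
\[
\Phi(\Sigma)=\int\E_{O\Sigma O^\top}F\,dO,\qquad \psi_i=\frac{\partial}{\partial\sigma_i}\Phi(\operatorname{diag}\sigma).
\]

\begin{proposition}[Holomorphic sensitivity]\label{pr:hol}
Let $n,m,B$ be as in Proposition~\ref{pr:cycle}, and let $G$ be a fixed open set with $\overline G\subset\Omega$. Suppose that the $\sigma_i$ are distinct, lie in a fixed compact subset of $(0,\infty)$, and have empirical distribution tending to $H$. Then for large $p$ there is a holomorphic function $h$ on $G$ such that
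\[
\sup_G|h|\le C\sqrt m,\qquad |h(\sigma_i)-\psi_i|\le p^{-2}\quad\text{whenever }\sigma_i\in G .
\]
\end{proposition}

This explains the rate. A procedure that tolerates an unknown bulk needs $|h|$ to be about $1/p$ on $K$. Its sensitivity at $\alpha$ is then at most about $(1/p)^{\omega}(\sqrt m)^{1-\omega}$.

\section{Discussion}\label{sec:disc}

The limitation noted in \cite{YH} can be partly removed while keeping one round and short messages. Theorems \ref{th:upper} and \ref{th:lower} identify the part that can be removed. The remaining spikes cost as much as an eigenvector, up to logarithms.

Our rates are exact in the exponent only. We do not decide detection on the boundary $r=0$, and for $\beta>1$ we prove consistency without finding the optimal rate. The protocol in Theorem~\ref{th:linear} is interactive, and we do not know the one-round cost when $\omega>1/3$. Above the local transition, Theorem~\ref{th:upper} is not meant to compete with the weighted estimator of \cite{YH}. Finally, Algorithm~\ref{alg} economizes on communication, and we make no claim about its running time.

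\section*{Appendix}

Throughout, $p$ is large, and $C$ and $c$ denote positive constants that do not depend on $p$. Constants in exponents of $\lambda$ are absolute. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Euclidean norm of an array. Standard facts on Wick products and Gaussian hypercontractivity are in \cite{Jan}, and those on planar potential theory are in \cite{PS,Ran}.

\subsection*{A. The upper bound}

\begin{lemma}\label{lem:two}
Let $\xi_1,\dots,\xi_k\in\mathbb R^N$ have i.i.d.\ entries with the moments in Assumption~\ref{a2}, where $N\le Cn$ and $k\le\lambda^3$. Let $D$ be complex symmetric with $\|D\|_F^2\le n$ and $\|D\|\le C\lambda$. For a permutation $\pi$ put $Y_\pi=\tr\prod_{v=1}^kD(\xi_{\pi(v)}\xi_{\pi(v)}^\top-I)$. Then
\[
\sum_\pi|\E\, Y_{\rm id}\overline{Y_\pi}|\le Ckn^k.
\]
\end{lemma}

\begin{proof}
The covariance of the $(a,b)$ and $(a',b')$ entries of $\xi\xi^\top$ is
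\[
\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}+(\gamma_4-3)\ind\{a=b=a'=b'\},
\]
where $\gamma_4\le\gamma$ is the fourth moment. This settles $k=1$.

For $k\ge2$, choose $\pi$ and one of these three terms for each $\xi_v$. The result is a sum over the vertex labels of a graph with $k$ edges carrying $D$ and $k$ edges carrying $\overline D$. Every vertex has degree two or four, and meets equally many edges of each type. A component with one $D$-edge is a double edge, and its value is $\|D\|_F^2\le n$. Every other component has at least two $D$-edges. Its degrees are even, so it is two-edge-connected. By \cite{MS}, the sum associated with a two-edge-connected graph of $N\times N$ matrices has modulus at most $N$ times the product of their operator norms. Hence, if exactly $t$ of the $D$-edges are not in double edges, the term is at most $n^{k-t}N^{t/2}(C\lambda^2)^t$.

There are at most $2k(6k)^t$ such terms. This is immediate for $t=0$ and for $k=2$. Otherwise, choose the $t$ edges in $\binom kt$ ways. Deleting them cuts the first cycle into $t$ paths, and the second cycle must traverse each path consecutively. This leaves at most $k\,t!\,2^t$ choices of $\pi$. The covariance term is forced at each end of a double edge, so at most $3^t$ choices remain.

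The total is at most $2kn^k\sum_{t\ge0}(Ck\lambda^2/\sqrt n)^t\le4kn^k$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\Omega^*=[0,L]\cup\{\Lambda\ge1\}$, $\alpha\in(0,L)\setminus K$ and $\delta>0$. There are a bounded open set $G\supset\Omega^*$, a polynomial $g$ and a number $s>0$ such that
\[
\sup_G|g|\le1,\qquad \max_K|g|\le e^{-s},\qquad |g(\alpha)|>e^{-s(\omega(\alpha)+\delta)} .
\]
\end{lemma}

\begin{proof}
The set $\Omega^*$ is compact and meets the real line in an interval. With each point it contains the segment to the conjugate point. Its open $\eta$-neighbourhood $G_\eta$ is therefore simply connected. Let $\omega_\eta(u)$ be the probability of hitting $K$ from $u$ before leaving $G_\eta$.

Start Brownian motion at $\alpha$ and stop it at its first point $u\notin\Omega$. Almost surely $u$ is nonreal or equals $\alpha$, so $u\notin K$. On the open vertical ray leading from $u$ away from the real axis we have $\Lambda<1$, and Brownian motion from $u$ hits this ray immediately. So the exit times from $\Omega$ and $\Omega^*$ agree. It follows that $\omega_\eta(\alpha)\downarrow\omega(\alpha)$ as $\eta\downarrow0$. Fix $\eta$ with $\omega_\eta(\alpha)<\omega(\alpha)+\delta/2$.

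The function $\omega_\eta$ is the Green potential in $G_\eta$ of a finite measure $\mu$ on $K$, and it equals one on $K$. Approximate $\mu$ weakly by measures $N^{-1}\sum_i\delta_{t_i}$ with $t_i\in K$ and $N\to\infty$. Their potentials converge at $\alpha$. Since the Green function is lower semicontinuous, they are at least $1-o(1)$ uniformly on $K$. Each potential equals $-N^{-1}\log|b|$, where $b$ is a finite Blaschke product composed with a Riemann map of $G_\eta$. Take $N$ large and $G=G_{\eta/2}$. By Runge's theorem, $b/2$ is a uniform limit of polynomials on $\overline G$. A sufficiently close polynomial $g$ has the stated properties, with $s=-\log\max_K|g|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Step 1: the true spectrum is feasible.} Consider one machine. Put $D(u)=V^\top(uI-\Sigma)^{-1}V$, which is symmetric with singular values $\sigma_i/|u-\sigma_i|$. Define
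\[
W_k(u)=\frac1{k\,(n)_k}\dsum_{j_1,\dots,j_k}\tr\prod_{v=1}^kD(u)(\xi_{j_v}\xi_{j_v}^\top-I).
\]
Let $U(f)=pf_0+\sum_{k\ge1}f_kU_k$. For $\deg f\le d$ and a contour $\Gamma$ surrounding the spectrum once,
\begin{equation}\label{eq:hoef}
U(f)-\tr f(\Sigma)=\frac1{2\pi \mathrm i}\oint_\Gamma f'(u)\sum_{k=1}^dW_k(u)\,du .
\end{equation}
To check this, take $f$ to be a monomial and substitute $x_jx_j^\top=\Sigma+A_j$. With $R=(uI-\Sigma)^{-1}$, the terms with $k\ge1$ factors $A_j$ add up to
\[
\frac1{2\pi\mathrm i}\oint_\Gamma \frac{f(u)}{(n)_k}\dsum_{j_1,\dots,j_k}\tr(RA_{j_1}R\cdots A_{j_k}R)\,du .
\]
By cyclic symmetry the integrand is $-fW_k'$. Integration by parts gives \eqref{eq:hoef}.

Take a square grid of side $1/\lambda$. Let $\Gamma$ be the boundary of the union of the closed squares that meet the $1/\lambda$-neighbourhood of $E_0(\sigma)$. Its length is at most $C\lambda$, and its points are at distance between $1/\lambda$ and $3/\lambda$ from $E_0(\sigma)$. On $\Gamma$ we therefore have
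\[
\|D\|_F^2\le n,\qquad\|D\|\le L\lambda,\qquad |f'|\le\lambda\max_{E(\sigma)}|f| .
\]
Terms of $W_k$ with different index sets are uncorrelated, so Lemma~\ref{lem:two} gives $\E|W_k|^2\le Cn^k/\{k(n)_k\}\le C$. The $W_k$ are centred, independent across machines, and free of $f$. Hence the average of \eqref{eq:hoef} over $m_0$ machines is
\[
O_P(\lambda^4/\sqrt{m_0})\max_{E(\sigma)}|f|,\qquad\text{simultaneously for all }f.
\]

By \eqref{eq:hoef}, $\E|U_k|\le e^{C\lambda^2}$, so with probability tending to one nothing is clipped. Rounding is negligible because $\sum_k|f_k|\le C^d\max_{[0,L]}|f|$. Thus $\sigma$ is feasible with probability tending to one. From now on we work on this event.

\emph{Step 2: comparison of feasible spectra.} We have $\hat M\le M$ and
\begin{equation}\label{eq:comp}
\Big|\sum_if(\hat\tau_i)-\sum_if(\sigma_i)\Big|\le2\varepsilon_p\max_{E(\sigma)\cup E(\hat\tau)}|f| .
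\end{equation}
The sets $E(\tau)$ are uniformly bounded. Dividing \eqref{eq:comp} by $p$ for fixed monomials shows that the empirical distribution of $\hat\tau$ tends to $H$. Take $G,g,s$ from Lemma~\ref{lem:poly} with $\alpha=\alpha_j$. For $\tau\in\{\sigma,\hat\tau\}$, the function $n^{-1}\sum_i\tau_i^2|u-\tau_i|^{-2}$ tends to $\Lambda(u)<1$ locally uniformly outside $\Omega^*$. So eventually $E(\sigma)\cup E(\hat\tau)\subset G$.

Let $N=\lceil s^{-1}\log(p\sqrt{m_0})\rceil$, and apply \eqref{eq:comp} to
\[
f(u)=g(u)^N\prod_{i\ne j}(u-\alpha_{p,i})\prod_{i\le\hat M}(u-\hat\alpha_i).
\]
Its degree is $O(\lambda)\le d$. The coordinates in $K$ contribute at most $Cpe^{-sN}\le C/\sqrt{m_0}$. All other coordinates except $\alpha_{p,j}$ are zeros of $f$. Therefore $|f(\alpha_{p,j})|\le C\varepsilon_p$, and
\[
\prod_{i\le\hat M}|\alpha_{p,j}-\hat\alpha_i|\le C\varepsilon_p(p\sqrt{m_0})^{\omega(\alpha_j)+\delta}\le p^{-r(\alpha_j)+C\delta}.
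\]
If $r(\alpha_j)>0$ and $\delta$ is small, the product cannot be empty. All its factors except possibly one are at least $1/(2\lambda)$. The theorem follows on taking $\delta$ small enough.
\end{proof}

\subsection*{B. Protocols and cycles}

We shall twice use the identity
\begin{equation}\label{eq:dist}
\ind\{i_1,\dots,i_k\text{ distinct}\}=\prod_{v=1}^k\Big(1-\sum_{v'<v}\ind\{i_v=i_{v'}\}\Big).
\end{equation}
It holds because the factor at the first repetition vanishes. In a term of the expanded product, we call each chosen pair $(v,v')$ a \emph{link}.

\begin{lemma}\label{lem:op}
Let $\zeta_1,\dots,\zeta_p\in\mathbb R^n$ be independent standard Gaussian vectors. Split $1,\dots,k$ into $a\ge1$ consecutive, possibly empty, blocks $J_1,\dots,J_a$, where $k\le\lambda^3$. For $\|c_v\|_*\le1$ put
\[
Q=\dsum_{i_1,\dots,i_k}\ \bigotimes_{j=1}^a\ \prod_{v\in J_j}c_v(i_v)(\zeta_{i_v}\zeta_{i_v}^\top-I_n).
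\]
Then $(\E\|Q\|^{2t})^{1/(2t)}\le\lambda^{Ca}$ for $t=\lceil\lambda\rceil$.
\end{lemma}

\begin{proof}
Empty blocks do not affect $\|Q\|$, so assume there are none. Each term of $\tr(QQ^*)^t$ is a product of $a$ traces, with $N=2tk$ matrix factors in all. Each factor has two \emph{legs}, namely its two matrix indices.

Define two perfect matchings of the legs. The matching $\mathsf r$ joins the legs of the same factor. The matching $\mathsf c$ joins the adjacent legs of consecutive factors in a trace. Exactly $S=2at$ pairs of $\mathsf c$ lie between different copies of $Q$ or $Q^*$. Call these \emph{junctions}.

By Wick's formula, the expectation is a sum over the perfect matchings $\mathsf w$ that share no pair with $\mathsf r$. Consider the cycles of $\mathsf w\cup\mathsf r$ and those of $\mathsf w\cup\mathsf c$. The \emph{size} of a cycle is its number of $\mathsf w$-pairs. Each cycle of $\mathsf w\cup\mathsf c$ contributes $n$. Along a cycle of $\mathsf w\cup\mathsf r$ the index $i$ is constant. Such a cycle has size $b\ge2$ and contributes at most $n^{1-b}\lambda^{b-2}$. Since the indices within a copy of $Q$ are distinct, $\mathsf w$ contributes zero unless every cycle of size one is at a junction.

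Let the total number of cycles be $N-x$. Their sizes sum to $2N$, so
\[
\sum_{\text{cycles of size }b\ge3}(b-2)\le S+2x ,
\]
and $\mathsf w$ contributes at most $n^{-x}\lambda^{S+2x}$. The graph whose vertices are the cycles and whose edges are the $\mathsf w$-pairs has at most $a$ components. Hence $x\ge-a$.

Call a leg \emph{special} if it lies on a cycle that has size at least three or contains a junction. There are at most $6(S+2x)+4S$ special legs. The values of $\mathsf w$ on them determine $\mathsf w$. Indeed, walk along each trace starting at a junction. Suppose that $\mathsf w(u)$ is known and that the next leg is $\mathsf r(u)$. If that leg is not special, its cycle has size two, so $\mathsf w(\mathsf r(u))=\mathsf r(\mathsf w(u))$. The same argument applies to $\mathsf c$. Thus at most $(5N^2)^{10S+12x}$ matchings have a given $x$, and
\[
\E\|Q\|^{2t}\le\sum_{x\ge-a}n^{-x}\lambda^{C(S+x)}\le2n^a\lambda^{CS}.
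\]
Taking the $2t$-th root proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cycle}]
By homogeneity assume $\|c_v\|_*\le1$. By conditioning on all random seeds, assume that the protocol is deterministic. Let $\Pi$ be its transcript. For each prefix of $\Pi$, the inputs that produce it form a product set over the machines. So the machines' data remain independent given any prefix.

\emph{Step 1: dividing the cycle among the machines.} Regard $1,\dots,k$ as the vertices of a cycle. Expanding the trace in $n\times n$ blocks assigns a machine to each edge. Edges with the same machine form a \emph{class}. Let $s$ be the number of classes.

The terms with $s=1$ give a sum of $m$ independent centred variables. In the second moment of one of them, only tuples that are permutations of each other contribute. For each permutation, the weights sum to at most $n^{-k}$ in absolute value. Lemma~\ref{lem:two} with $D=I_n$ then bounds the second moment by $Ck$. These terms contribute at most $C\sqrt{km}$. It remains to show that all other terms together contribute at most one.

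Fix a partition of the edges into $s\ge2$ classes. A vertex \emph{belongs} to the classes of its two edges, and it is a \emph{switch} if these differ. The trace is a product of scalars, one for each run between consecutive switches $v$ and $v'$. If the run is assigned to machine $\ell$, its scalar is
\begin{equation}\label{eq:run}
(z^\ell_{i_v})^\top\Big\{\prod_{w\text{ between }v\text{ and }v'}\big(z^\ell_{i_w}z^{\ell\top}_{i_w}-I_n\big)\Big\}z^\ell_{i_{v'}} .
\end{equation}

\emph{Step 2: separating the classes.} Multiply \eqref{eq:dist} by the redundant indicator that the vertices of each class carry distinct indices, and expand. Discard the link sets that force two vertices of one class to have equal indices, since they contribute zero. Fix one of the remaining link sets.

\emph{Mark} the switches and the endpoints of the links. The $A\ge s$ marked vertices cut the cycle into $A$ arcs. Let $a_j\ge1$ of them lie in class $j$, so that $\sum_ja_j=A$. At most $k^{3A}$ pairs of a partition and a link set have a given $A$.

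Define an array $P_j^\ell$, indexed by the values $i_v$ at the marked vertices of class $j$, as follows. Multiply the scalars \eqref{eq:run} of class $j$ on machine $\ell$ by the weights $c_v(i_v)$ of the unmarked vertices of that class. Then sum over the indices of those unmarked vertices, keeping all indices within the class distinct. Up to sign, our term is
\begin{equation}\label{eq:term}
\dsum_{\ell_1,\dots,\ell_s}\mathcal C(P_1^{\ell_1},\dots,P_s^{\ell_s}).
\end{equation}
Here the multilinear form $\mathcal C$ inserts the weights of the marked vertices, identifies linked indices, and sums. Every summation index occurs in at least two of the arrays. Repeated use of the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contr}
|\mathcal C(P_1,\dots,P_s)|\le(\lambda/n)^A\prod_j\|P_j\|_F .
\end{equation}

\emph{Step 3: two auxiliary randomizations.} Put each machine independently and uniformly into one of $s$ \emph{teams}. On each machine, independently declare each row \emph{hidden} with probability $1/k$ and \emph{exposed} otherwise. Let $\tilde P_j^\ell$ keep those terms of $P_j^\ell$ whose marked rows are hidden and whose unmarked rows are exposed. Its average over the declarations is $\theta_jP_j^\ell$, for a constant $\theta_j\ge k^{-2a_j}/4$. Therefore \eqref{eq:term} is $s^s\prod_j\theta_j^{-1}\le\lambda^{CA}$ times the average of
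\begin{equation}\label{eq:team}
\mathcal C\Big(\sum_{\ell\in\text{team }1}\tilde P_1^\ell,\ \dots,\sum_{\ell\in\text{team }s}\tilde P_s^\ell\Big).
\end{equation}
Fix the teams and the declarations. In Steps 4 and 5 we also condition on all exposed rows. The hidden rows are still independent standard Gaussian vectors.

\emph{Step 4: one machine.} Fix $j$ and $\ell$, and write $a=a_j$. Let $Z$ be the matrix of hidden rows of machine $\ell$. Let $Q=Q_j^\ell$ be the matrix of Lemma~\ref{lem:op} whose blocks are the interiors of the $a$ arcs, with the weights restricted to exposed rows. If $\|T\|_F\le1$, then $\langle T,\tilde P_j^\ell\rangle$ is the Wick-ordered version of the polynomial
\[
\big\langle\tilde T,\ Z^{\otimes a}\,Q\,(Z^\top)^{\otimes a}\big\rangle
\]
in $Z$. Here $\tilde T$ lists the entries of $T$ at distinct hidden indices, arranged by the initial and final indices of the arcs, so $\|\tilde T\|_F\le1$. Wick ordering supplies precisely the term $-I_n$ at each marked vertex that is not a switch.

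Write $Z=(Z_1+\dots+Z_{2a})/\sqrt{2a}$ with independent standard Gaussian matrices $Z_i$. The Wick-ordered polynomial is $(2a)^a$ times the conditional expectation, given $Z$, of
\[
\big\langle\tilde T,\ (Z_1\otimes\dots\otimes Z_a)\,Q\,(Z_{a+1}\otimes\dots\otimes Z_{2a})^\top\big\rangle .
\]
Given $Z_{a+1},\dots,Z_{2a}$, this is a Gaussian chaos of degree $a$ with $L^2$ norm at most $\|Q\|\prod_{i>a}\|Z_i\|$. Also $(\E\|Z_i\|^q)^{1/q}\le C\sqrt{p+q}$. Hypercontractivity now gives, for $q\ge2$,
\[
\|\langle T,\tilde P_j^\ell\rangle\|_{L^q}\le(Ca)^a\{q(p+q)\}^{a/2}\|Q\| .
\]

Let $\mathcal A_1\times\dots\times\mathcal A_m$ be the set of inputs with the observed transcript. Put $q_\ell=2-\log\Prob(\mathcal A_\ell)$ and $M_j^\ell=\E[\tilde P_j^\ell\mid\Pi]=\E[\tilde P_j^\ell\mid\mathcal A_\ell]$. H\"older's inequality with exponent $q_\ell$ yields
\begin{equation}\label{eq:one}
\|M_j^\ell\|_F\le(Ca)^a\{q_\ell(p+q_\ell)\}^{a/2}\|Q_j^\ell\| .
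\end{equation}

\emph{Step 5: one team.} The conditional expectation of $\tilde P_j^\ell$ given the current blackboard is a martingale. It starts at zero and moves only when machine $\ell$ writes. So for any signs $\epsilon_\ell$, the sum $M_j=\sum_{\ell\in\text{team }j}M_j^\ell$ is a martingale transform of $\sum_{\ell\in\text{team }j}\epsilon_\ell M_j^\ell$ by predictable signs. For $s\ge2$, such a transform of a Hilbert-space martingale increases the $L^s$ norm by a factor of at most $s-1$ \cite{Bur}. Averaging over the signs and applying Khintchine's inequality gives
\[
\big\|\,\|M_j\|_F\big\|_{L^s}\le s^{3/2}\Big\|\Big(\sum_{\ell\in\text{team }j}\|M_j^\ell\|_F^2\Big)^{1/2}\Big\|_{L^s}.
\]
Put $q=\sum_{\ell\le m}q_\ell$. Then $e^{2m-q}$ is the probability of the observed transcript, so $\E e^{q-2m}\le2^B$. Since $m\le B$, it follows that $\|q\|_{L^t}\le C(B+t)$ for all $t\ge1$. Moreover $\sum_\ell\{q_\ell(p+q_\ell)\}^a\le\{q(p+q)\}^a$. Using \eqref{eq:one} and $sa_j\le\lambda^6$, we obtain
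\begin{equation}\label{eq:teambound}
\big\|\,\|M_j\|_F\big\|_{L^s}\le\big(\lambda^C\sqrt{Bp}\big)^{a_j}\max_{\ell\in\text{team }j}\|Q_j^\ell\| .
\end{equation}

\emph{Step 6: summation.} The teams are independent given $\Pi$, so the conditional expectation of \eqref{eq:team} is $\mathcal C(M_1,\dots,M_s)$. We bound its absolute mean by \eqref{eq:contr}, H\"older's inequality and \eqref{eq:teambound}. Then we integrate over the exposed rows. The $s$ maxima in \eqref{eq:teambound} are independent, and the $j$th has mean at most $\lambda^{Ca_j}$, by Lemma~\ref{lem:op} and $m\le p$.

Since $F$ is a function of $\Pi$ bounded by one, the term \eqref{eq:term} contributes at most $(\lambda^C\sqrt{B/p})^A$. All terms with $s\ge2$ together contribute at most
\[
\sum_{A\ge2}\big(k^3\lambda^C\sqrt{B/p}\big)^A,
\]
which is at most one if $C_0$ is large enough.
\end{proof}

\subsection*{C. The lower bound}

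\begin{proof}[Proof of Proposition~\ref{pr:hol}]
\emph{Step 1: cycles give divided differences.} The function $\Phi$ is smooth and orthogonally invariant. It equals $\E_\Sigma F$ for the protocol that first rotates all observations by a shared Haar matrix, and we let $F$ denote the output of that protocol. At $\Sigma=\operatorname{diag}\sigma$, the rows of the pooled data matrix $X$ are $\sqrt{\sigma_i}z_i$. For distinct indices put
\[
\psi[i_1,\dots,i_k]=\sum_{v}\frac{\psi_{i_v}}{\prod_{v'\ne v}(\sigma_{i_v}-\sigma_{i_{v'}})} .
\]
We claim that
\begin{equation}\label{eq:dd}
\E[F\tr(\Delta_{i_1}\cdots\Delta_{i_k})]=2\sigma_{i_1}\cdots\sigma_{i_k}\,\psi[i_1,\dots,i_k].
\end{equation}

For $k=1$ this is the score identity. For $k\ge2$, add $t_v$ to the entries $(i_v,i_{v+1})$ and $(i_{v+1},i_v)$ of $\Sigma$, where $i_{k+1}=i_1$. We compute $\partial_{t_1}\cdots\partial_{t_k}\Phi$ at zero in two ways.

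On the Gaussian density, $\partial_{t_v}$ acts as $\sum_j\partial^2/\partial X_{i_vj}\partial X_{i_{v+1}j}$. Each of the $k$ rows is differentiated twice. Hence the mixed derivative is the left side of \eqref{eq:dd} divided by $\prod_v\sigma_{i_v}$.

On the other hand, modulo $t_1^2,\dots,t_k^2$, the characteristic polynomial of the perturbed block is $\prod_v(u-\sigma_{i_v})-2t_1\cdots t_k$. Its simple root $\sigma_{i_v}$ therefore moves by $2t_1\cdots t_k/\prod_{v'\ne v}(\sigma_{i_v}-\sigma_{i_{v'}})$, modulo the same terms. By invariance, the mixed derivative is $2\psi[i_1,\dots,i_k]$. This proves \eqref{eq:dd}.

Proposition~\ref{pr:cycle} now gives, for $k\le\lambda^3$,
\begin{equation}\label{eq:P}
\Big|\dsum_{i_1,\dots,i_k}\psi[i_1,\dots,i_k]\prod_v\sigma_{i_v}c_v(i_v)\Big|\le C\sqrt{km}\prod_v\|c_v\|_* .
\end{equation}

\emph{Step 2: random interpolation nodes.} Let $x_0\in\overline G$. Since $\Lambda(x_0)>1$, there is $\epsilon>0$ such that $\theta(t)=t^2/(|x_0-t|^2+\epsilon)$ satisfies $y\int\theta\,dH>1$. Put $\pi(i)=\theta(\sigma_i)/\sum_{i'}\theta(\sigma_{i'})$, so that $\pi(i)\le C/p$. For $x$ in a small fixed disc around $x_0$ we have $|x-\sigma_i|^2\le|x_0-\sigma_i|^2+\epsilon$ for all $i$. The vector $c_x(i)=\pi(i)(x-\sigma_i)/\sigma_i$ then satisfies $n\|c_x\|_2^2\le n/\sum_i\theta(\sigma_i)$. Hence
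\begin{equation}\label{eq:rho}
\|c_x\|_*\le\rho
\end{equation}
for a constant $\rho<1$. Cover $\overline G$ by finitely many such discs $D_1,\dots,D_J$, with laws $\pi_1,\dots,\pi_J$ and a common $\rho$.

Draw a list $T_j$ of $d$ indices from each $\pi_j$, all independently. Condition on the $Jd$ draws being distinct, an event of probability $1-o(1)$. Let $I_1,\dots,I_k$ be any $k\le2d$ of these draws, with original laws $\pi_{(1)},\dots,\pi_{(k)}$. For any functions $b_v$,
\begin{equation}\label{eq:PP}
\Big|\E\,\psi[I_1,\dots,I_k]\prod_v\sigma_{I_v}b_v(I_v)\Big|\le C\sqrt{km}\prod_v\|\pi_{(v)}b_v\|_* .
\end{equation}
To see this, list these $k$ draws first, and expand the factors with $v>k$ in \eqref{eq:dist}. Sum out the later draws, from the last to the first. Each link multiplies the weight of an earlier draw by an additional factor bounded by $C/p$. So a term with $t$ links has the form \eqref{eq:P}, with an extra factor $(C/p)^t$ in the bound. There are at most $(Jd)^{2t}$ such terms, and summing over $t$ proves \eqref{eq:PP}.

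The same argument allows one fixed index $i$ to be appended to the divided difference, on the event $i\notin\{I_1,\dots,I_k\}$. This uses the additional weight $e_i/\sigma_i$ in \eqref{eq:P} and costs a factor $Cn$.

\emph{Step 3: local polynomials.} Let $\mathcal L_T$ be the Lagrange interpolant of $\sigma_i\mapsto\psi_i$ at the indices in $T$, and put $h_j=\E\mathcal L_{T_j}$. For $T=(I_1,I_2,\dots)$, Newton's formula is
\[
\mathcal L_T(x)=\sum_{k\le|T|}\psi[I_1,\dots,I_k]\prod_{v<k}(x-\sigma_{I_v}).
\]
By \eqref{eq:rho} and \eqref{eq:PP}, the mean of the $k$th term is at most $C\sqrt{km}\,\rho^{k-1}$ in modulus, provided that $x$ lies in the discs of all the draws involved. Thus $|h_j|\le C\sqrt m$ on $D_j$.

On $D_j\cap D_{j'}$, both $h_j$ and $h_{j'}$ differ from $\E\mathcal L_{T_j\cup T_{j'}}$ only by terms with $k>d$. So $h_j-h_{j'}=O(p^{-3})$ there. Finally, if $\sigma_i\in D_j$, then
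\[
\psi_i-h_j(\sigma_i)=\E\Big[\ind\{i\notin T_j\}\,\psi[T_j,i]\prod_{I\in T_j}(\sigma_i-\sigma_I)\Big]=O\big(n\sqrt{dm}\,\rho^d\big)=O(p^{-3}).
\]

\emph{Step 4: gluing.} Take a fixed smooth partition of unity $(\chi_j)$ near $\overline G$, subordinate to the discs, and put $\tilde h=\sum_j\chi_jh_j$. Since $\sum_j\bar\partial\chi_j=0$, we have $\bar\partial\tilde h=O(p^{-3})$ on $G$. With $dA$ denoting area measure, the function
\[
h(x)=\tilde h(x)-\frac1\pi\int_G\frac{\bar\partial\tilde h(w)}{x-w}\,dA(w)
\]
is holomorphic on $G$ and differs from $\tilde h$ by $O(p^{-3})$. It has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
At most $B$ machines write in any run, and the machines' data are i.i.d. Relabelling them in the order in which they first write does not change the law of the transcript. We may therefore replace $m$ by $\min(m,B)$.

Write $\alpha=\alpha_1$. Let $t_*$ be the endpoint of $K$ nearer to $\alpha$, and let $I\subset\Omega$ be the closed segment between them. Put $N=\lfloor p/\lambda\rfloor$ and $\eta=\lambda^{-3}$. Let $\tau^0\in K^N$ consist of equally spaced points of $[t_-+2\eta,t_+-2\eta]$.

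We consider spectra consisting of a point $x\in I$, a vector $\tau\in K^N$, the spikes $\alpha_2,\dots,\alpha_M$, and $p-N-M$ fixed points of $K$ whose empirical distribution tends to $H$. For a protocol with output $F\in[0,1]$, write $\Phi(x,\tau)$ for the value of $\Phi$ at this spectrum.

\emph{Step 1: a gradient bound.} Fix $\delta>0$. We claim that for large $p$ and all $x\in I$,
\begin{equation}\label{eq:grad}
\|\tau-\tau^0\|_\infty\le\eta\ \text{ and }\ \|\nabla_\tau\Phi\|_1\le1/\eta\quad\Longrightarrow\quad|\partial_x\Phi|\le p^{r+\delta}.
\end{equation}
It suffices to prove this along an arbitrary sequence of such points. Since $\nabla\Phi$ is continuous, a small perturbation makes all eigenvalues distinct, changes $\partial_x\Phi$ by at most $p^{-2}$, and at most doubles the two bounds on the left.

Let $\varphi$ map the component of $\Omega$ containing $\alpha$ conformally onto the unit disc, with $\varphi$ real on the real axis. For $\varrho<1$ put $G=\{|\varphi|<\varrho\}$ and $K'=K\cap\{|\varphi|\le\varrho^2\}$. Let $\omega'(u)$ be the probability of hitting $K'$ from $u$ before leaving $G$. For $\varrho$ near one, $I\subset G$ and $K'$ is a nondegenerate segment ending at $t_*$. Also $\omega'(\alpha)\uparrow\omega(\alpha)$ as $\varrho\uparrow1$.

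The function $\omega'$ is the Green potential of a positive measure on $K'$. Along a diameter through its pole, the Green function of a disc decreases away from the pole. Hence $\omega'(x)\ge\omega'(\alpha)$ for $x\in I$.

Take $h$ from Proposition~\ref{pr:hol}. Every subinterval of $K'$ of length $10\eta$ contains at least $cN\eta$ coordinates of $\tau$. At one of them,
\[
|h|\le \frac{2}{cN\eta^2}+p^{-2}\le \frac{C\lambda^7}p .
\]
Divide $K'$ into finitely many fixed short segments. On each of them, $h$ is within $p^{-2}$ of a Taylor polynomial $P$ of degree $O(\lambda)$. Markov's inequality for polynomials gives $\max|P'|\le C\lambda^2\max|P|$ on that segment. Since $\eta\lambda^2\to0$, it follows that $|h|\le C\lambda^7/p$ on all of $K'$.

As $\log|h|$ is subharmonic, the two-constants theorem yields
\[
|h(x)|\le(C\lambda^7/p)^{\omega'(x)}(C\sqrt m)^{1-\omega'(x)}\le p^{r+\delta/2},
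\]
provided that $\varrho$ was fixed close enough to one. Since $|\partial_x\Phi-h(x)|\le p^{-2}$ and $r>-1$, this proves \eqref{eq:grad}.

\emph{Step 2: choosing the bulk.} Define
\[
\phi(x)=\min_{\tau\in K^N}\big\{\Phi(x,\tau)+\|\tau-\tau^0\|_\infty/\eta\big\}.
\]
Because $0\le\Phi\le1$, every minimizer satisfies $\|\tau-\tau^0\|_\infty\le\eta$. It is thus an interior point of $K^N$, and first-order optimality gives $\|\nabla_\tau\Phi\|_1\le1/\eta$. The function $\phi$ is Lipschitz. Wherever it is differentiable, $\phi'$ equals $\partial_x\Phi$ at a minimizer. By \eqref{eq:grad}, its Lipschitz constant is at most $p^{r+\delta}$.

Let $\tau^1$ be a minimizer at $x=\alpha$. Then, for all $x\in I$,
\begin{equation}\label{eq:final}
\Phi(\alpha,\tau^1)\le\phi(\alpha)\le\Phi(x,\tau^0)+|x-\alpha|\,p^{r+\delta}.
\end{equation}
Both values of $\Phi$ are averages over eigenvectors. So the same inequality holds between the values of $\E F$ at two covariance matrices with these spectra.

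\emph{Step 3: conclusion.} For (ii), let $F$ indicate that the test declares the spike $\alpha$ present. Take $x=t_*$ and $\delta<-r$ in \eqref{eq:final}. The power then exceeds the size by at most $o(1)$.

For (i), take $F=\ind\{|\hat\alpha-\alpha|<p^{-r-\epsilon}\}$, $|x-\alpha|=2p^{-r-\epsilon}$ and $\delta=\epsilon/2$. When the spike is $\alpha$, the event $F=0$ means an error of at least $p^{-r-\epsilon}$. When the spike is $x$, the event $F=1$ implies such an error. By \eqref{eq:final}, these two probabilities sum to at least $1-o(1)$. For each $p$, choose the covariance matrix with the larger one.
\end{proof}

\subsection*{D. The communication cost}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
This is a form of the distributed power method. Let $\hat\Sigma$ be the pooled sample covariance matrix of the first $\lceil\lambda\rceil$ machines. The standard bound for Gaussian matrices gives $\|\hat\Sigma-\Sigma\|=O_P(\lambda^{-1/2})$.

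Let $g$ be a shared standard Gaussian vector. In each of $2d$ rounds, these machines write the product of their sample covariance matrix with the current vector, using $O(\lambda^3)$ bits per coordinate. This costs $O(p\lambda^6)$ bits. With probability tending to one, it determines $\hat\Sigma^kg$ for all $k\le2d$ to within $e^{-\lambda^3/2}$. The server can then evaluate
\[
\mu(x)=g^\top\big\{I-(\hat\Sigma-xI)^2/(2L)^2\big\}^dg,\qquad x\in[0,L],
\]
with error $o(1/p)$.

Put $\delta_p=\lambda^{-1/4}$. With probability tending to one, the following two statements hold. First, $\mu\ge2/p$ at each of the $M$ eigenvalues of $\hat\Sigma$ that correspond to the spikes, because $\mu$ dominates a $\chi_1^2$ variable there. Second, $\mu(x)\le2p\exp(-c\lambda^{3/2})$ whenever $x$ is at least $\delta_p$ from the spectrum of $\Sigma$.

Take the set where the computed value is at least $1/p$, and delete its points within $\delta_p$ of $K$. A maximal $3\delta_p$-separated subset of what remains has exactly one point within $\delta_p$ of each spike, and no other points.
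\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
Theorem~\ref{th:linear} gives $\beta^*\le1$. If $\min(\kappa,\beta)>\kappa^*$, the test $\ind\{\hat M\ge1\}$ succeeds by Theorem~\ref{th:upper}. If $\beta<1$ and $\min(\kappa,\beta)<\kappa^*$, then $\alpha\in\Omega$ and $r(\alpha)<0$, so every test fails by Theorem~\ref{th:lower}(ii). These three facts give both cases.
\end{proof}

\end{document}
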